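# A sign condition for the convergence of explicit primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which weights of the inertial correction make explicit primal-dual proximal splitting converge on all convex-concave saddle-point problems with a Lipschitz-differentiable coupling in Hilbert spaces. The admissible weights form the interval $[1,2]$, whose end points are the methods of Hamedani–Aybat and of Valkonen. Inside the interval, small constant step lengths give weak convergence. Outside it, for every pair of constant step lengths, there is a solvable infinite-dimensional problem on which the iterates tend to infinity. For smooth unconstrained problems and small steps, we find the worst-case growth exponent up to a constant factor. The interval comes from a necessary and sufficient sign condition for a class of multistep methods.

## 1 Introduction

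Primal-dual splitting methods look for saddle points of
$$
\min_{x\in X}\max_{y\in Y}\ F(x)+K(x,y)-G_*(y). \tag{S}
$$
They access $F$ and $G_*$ through proximal maps, and the coupling $K$ through gradients. For bilinear $K$, the standard method is the primal-dual proximal splitting (PDPS) of Chambolle and Pock [4]. It has many explicit extensions to general $K$. We show that some of the most natural ones fail, however small the step lengths are.

> **Standing assumption and notation.** $X$ and $Y$ are real Hilbert spaces. $F$ and $G_*$ are convex, proper, and lower semicontinuous. $K$ is convex-concave with an $L$-Lipschitz gradient, and (S) has a saddle point. The step lengths $\tau,\sigma>0$ are constant. We write $u=(x,y)$, and set $u^k:=u^0$ for $k<0$.

### 1.1 Sample methods

For an *inertial weight* $\mu\in\mathbb R$, consider
$$
\begin{aligned}
x^{k+1}&:=\operatorname{prox}_{\tau F}\bigl(x^k-\tau\nabla_xK(x^k,y^k)\bigr),\\
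y^{k+1}&:=\operatorname{prox}_{\sigma G_*}\bigl(y^k+\sigma[2\nabla_yK(x^{k+1},y^k)-\nabla_yK(x^k,y^k)]\\
&\hspace{7em}+\sigma\mu[\nabla_yK(x^k,y^k)-\nabla_yK(x^k,y^{k-1})]\bigr).
\end{aligned}\tag{1}
$$
For bilinear $K$, this is the PDPS for every $\mu$. Three weights appear in Valkonen's chapter [19, Section 5.3].

- The weight $\mu=0$ is the direct way of making the dual step explicit. It is set aside in [19] because the proofs would in practice need $G_*$ to be strongly convex.
- The weight $\mu=2$ gives the *modified PDPS*, introduced in [19] to avoid this difficulty.
- The weight $\mu=1$ gives the constant-step method of Hamedani and Aybat [10].

The last two have $O(1/N)$ ergodic gap estimates. This leaves open whether the difficulty at $\mu=0$ lies in the method or in the proof, and how far $\mu$ can be moved.

### 1.2 Results and earlier work

With $\nu:=\operatorname{dist}(\mu,[1,2])$, we prove the following.

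- If $\nu=0$ and $\max\{\tau,\sigma\}L$ is small, the iterates converge weakly to a saddle point, and the ergodic gap is $O(1/N)$.
- If $\nu>0$, then for **all** $\tau,\sigma,L>0$ there is a problem on $L^2(\mathbb R)\times L^2(\mathbb R)$, with $F=G_*=0$, on which $\|u^N\|$ grows like $N^\varepsilon$. Here $\varepsilon=c\nu^2\min\{1,\sigma L\}$. The $O(1/N)$ gap estimate fails as well.
- If $F=G_*=0$ and $\max\{\tau,\sigma\}L$ is small, then always $\|u^N\|=O(N^{C\nu^2\sigma L})$.

The constants $c,C>0$ depend only on a bound for $|\mu|$. Thus the inertial term of [19] cannot be dropped or increased, and it can be reduced by at most a half. The first two statements are instances of a criterion for multistep methods (Corollary 1).

Known counterexamples for the PDPS and its relatives, such as those in [6, 15], locate step length thresholds, and disappear when the steps are shortened. The heavy-ball method can converge on quadratics and still fail on other functions [9, 14], but again only for particular tunings. The failure found here persists for all step lengths, although with small steps the same methods converge on every quadratic problem.

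Our construction borrows two ideas. Orbits that drift slowly through infinitely many dimensions are the classical means of separating weak from strong convergence [3, 7, 11]. Those orbits are bounded, whereas ours must gain energy. Prescribing gradients first and interpolating afterwards comes from performance estimation [18]. Krivchenko, Gasnikov and Kovalev characterised nonsmooth convex-concave interpolation [12] and gave necessary conditions in the smooth case [13]. We only need a sufficient condition.

### 1.3 Outline

Section 2 contains the interpolation condition, and Section 3 the class of methods. The analysis then has three parts:

1. a **descent estimate**, in which sums of weights multiply Bregman divergences of $K$ (Section 4);
2. a **restoring force invisible to the method**, which exists when one of these sums is negative (Section 5); and
3. a **decreasing residual**, which limits the speed of divergence of (1) (Section 6).

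Section 7 lists what remains open.

## 2 Bregman divergences and interpolation

The Bregman divergence of a differentiable $J$ is $B_J(z,x):=J(z)-J(x)-\langle\nabla J(x),z-x\rangle$. If $J$ is convex with a $\kappa$-Lipschitz gradient, then [2, Theorem 18.15]
$$
\frac1{2\kappa}\|\nabla J(z)-\nabla J(x)\|^2\le B_J(z,x)\le\frac\kappa2\|z-x\|^2. \tag{2}
$$
There is a converse. Suppose values and gradients are prescribed on an arbitrary subset of a Hilbert space, and satisfy the left inequality of (2) for all pairs of points. Then they extend to a convex function with a $\kappa$-Lipschitz gradient [1]; see [18] for finite sets.

Now let points $(x_P,y_P)$, gradients $(p_P,q_P)$, and values $K_P$ be given for $P$ in some index set. Define
$$
\Gamma(P,P'):=K_P-K_{P'}+\langle p_P,x_{P'}-x_P\rangle+\langle q_{P'},y_{P'}-y_P\rangle .
$$

**Lemma 1.** *Let $A:X\to Y$ be linear with $\|A\|\le L/2$. Put $\check p_P:=p_P-A^*y_P$ and $\check q_P:=q_P-Ax_P$. Suppose that for all $P,P'$,*
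$$
\Gamma(P,P')+\tfrac1L\|\check p_P-\check p_{P'}\|^2+\tfrac1L\|\check q_P-\check q_{P'}\|^2\le0. \tag{3}
$$
*Then some convex-concave $K$ with an $L$-Lipschitz gradient satisfies $K(x_P,y_P)=K_P$ and $\nabla K(x_P,y_P)=(p_P,q_P)$ for all $P$.*

*Proof.* Subtracting the values and gradients of $\langle Ax,y\rangle$ from the data does not change $\Gamma$. It therefore suffices to treat $A=0$ and to obtain the Lipschitz factor $\kappa:=L/2$.

Prescribe for $J$ the values $K_P+\frac\kappa2\|y_P\|^2$ and the gradients $(p_P,q_P+\kappa y_P)$. On expanding the squares, the left inequality of (2) for these data becomes (3). Let $J$ be the convex extension, and put $K(x,y):=J(x,y)-\frac\kappa2\|y\|^2$. This is convex in $x$, and concave in $y$ by the right inequality of (2). Finally,
$$\nabla K(u)=[\nabla J(u)-\tfrac\kappa2u]+\tfrac\kappa2(x,-y).$$
Both terms are $\kappa/2$-Lipschitz, the first by the cocoercivity of $\nabla J$. ∎

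## 3 Multistep primal-dual splitting

Fix $M\ge1$ and real weights $a_{ij}$ and $b_{ij}$ for $-M\le i,j\le1$. To make the method explicit, we require $a_{1j}=a_{i1}=b_{i1}=0$. We abbreviate
$$p_{ij}:=\nabla_xK(x^i,y^j),\qquad q_{ij}:=\nabla_yK(x^i,y^j).$$

> **Multistep PDPS.** For $k=0,1,\dots$, compute
> $$
> \begin{aligned}
> x^{k+1}&:=\operatorname{prox}_{\tau F}\Bigl(x^k-\tau\sum_{i,j}a_{ij}\,p_{k+i,k+j}\Bigr),\\
> y^{k+1}&:=\operatorname{prox}_{\sigma G_*}\Bigl(y^k+\sigma\sum_{i,j}b_{ij}\,q_{k+i,k+j}\Bigr).
> \end{aligned}\tag{4}
> $$

Put $i_a:=\sum i\,a_{ij}$ and $j_a:=\sum j\,a_{ij}$, and define $i_b,j_b$ likewise. We always assume
$$
\sum a_{ij}=\sum b_{ij}=1\qquad\text{and}\qquad j_a+i_b=2. \tag{5}
$$
The second condition says that the total amount of extrapolation is that of the PDPS. Convergence will be decided by the *lag sums*
$$
\alpha_m:=\sum_{i-j=m}a_{ij},\qquad \beta_m:=\sum_{i-j=m}b_{ij}.
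$$

**Example 1.** The method (1) has $a_{00}=1$, $b_{10}=2$, $b_{00}=\mu-1$, and $b_{0,-1}=-\mu$. Hence $\alpha_0=1$, $\beta_0=\mu-1$, and $\beta_1=2-\mu$.

**Example 2.** Forward-reflected-backward splitting [16] has $a_{00}=b_{00}=2$ and $a_{-1,-1}=b_{-1,-1}=-1$. Some weights are negative, but the only non-zero lag sums are $\alpha_0=\beta_0=1$.

We measure progress by the gap functionals
$$
\begin{gathered}
\mathcal G(u,\bar u):=[F(x)+K(x,\bar y)-G_*(\bar y)]-[F(\bar x)+K(\bar x,y)-G_*(y)],\\
\mathcal G_\Omega(u):=\sup_{\bar u\in\Omega}\mathcal G(u,\bar u).
\end{gathered}
$$
The ergodic iterates are $\tilde u^N:=\frac1N\sum_{k=1}^Nu^k$. The saddle points are the zeros of the maximal monotone operator $H:=(\partial F+\nabla_xK,\ \partial G_*-\nabla_yK)$.

> **Scaling and constants.** From here on, lemmas and proofs use the variables $x/\sqrt\tau$ and $y/\sqrt\sigma$, in which both step lengths equal one. In these variables $\nabla K$ is Lipschitz with factor $\ell:=\max\{\tau,\sigma\}L$, and $\nabla_yK(x,\cdot)$ with factor $\sigma L$. The positive constants $c$, $C$, $\ell_0$, and those in $O(\cdot)$ depend only on $M$ and a bound on the weights. The exception is rates in $N$, whose prefactors may depend on all the data.

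## 4 Convergence theory

### 4.1 A descent estimate

Fix $\bar u\in\operatorname{dom}F\times\operatorname{dom}G_*$. Define $\bar K:=B_K(\cdot,\bar u)$ and
$$
B^x_{ij}:=B_{K(\cdot,y^j)}(\bar x,x^i)\ge0,\qquad B^y_{ij}:=B_{-K(x^i,\cdot)}(\bar y,y^j)\ge0 .
$$
Let $[k,m]$ be the pair $(i,j)$ with $i-j=m$ and $\max\{i,j\}=k$. Put
$$
\mathcal B_k:=\sum_m\bigl(\alpha_mB^x_{[k,m]}+\beta_mB^y_{[k,m]}\bigr),\qquad
\delta_k:=\sum_{l=0}^M\|u^{k+1-l}-u^{k-l}\|^2,
$$
$$
Z_N:=\max_{k\le N}\|u^k-\bar u\|^2+\sum_{k=0}^{N-1}\|u^{k+1}-u^k\|^2 .
$$
By a *boundary term* $\Psi_k$ we mean a linear combination of
$$\bar K(x^{k+i},y^{k+j}),\quad \bar K(x^{k+i},\bar y),\quad \bar K(\bar x,y^{k+j}),\quad B^x_{k+i,k+j},\quad B^y_{k+i,k+j}$$
over $-M-1\le i,j\le0$, with coefficients determined by the weights alone. Such a term satisfies $|\Psi_k|\le C\ell Z_k$.

**Lemma 2.** *For some boundary term $\Psi_k$, the quantity $\Phi_k:=\frac12\|u^k-\bar u\|^2+\Psi_k$ satisfies*
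$$
\Phi_{k+1}+\tfrac12\|u^{k+1}-u^k\|^2+\mathcal G(u^{k+1},\bar u)+\mathcal B_k\le\Phi_k+C\ell\delta_k. \tag{6}
$$
*Consequently,*
$$
\tfrac12\|u^N-\bar u\|^2+\sum_{k=0}^{N-1}\Bigl(\tfrac12\|u^{k+1}-u^k\|^2+\mathcal G(u^{k+1},\bar u)+\mathcal B_k\Bigr)\le\tfrac12Z_0+C\ell Z_N. \tag{7}
$$

*Proof.* By (5), moving the tangent plane of $K$ at $\bar u$ into $F$ and $G_*$ does not change the iterates. Nor does it change the gap or the divergences, so we may assume $K=\bar K$. Write $K_{ij}:=K(x^i,y^j)$.

We write $f_k\simeq f_k'$ if $f_k-f_k'=\Psi_{k+1}-\Psi_k+O(\ell\delta_k)$ for a boundary term $\Psi_k$. Up to $\simeq$, we may shift $k$ by a bounded amount in each of the five kinds of term above, provided that no index exceeds $k+1$.

Testing the optimality conditions of (4) with $u^{k+1}-\bar u$ gives
$$
\begin{aligned}
&\tfrac12\|u^{k+1}-\bar u\|^2-\tfrac12\|u^k-\bar u\|^2+\tfrac12\|u^{k+1}-u^k\|^2\\
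&\qquad+F(x^{k+1})-F(\bar x)+G_*(y^{k+1})-G_*(\bar y)+\Sigma_k\le0,
\end{aligned}
$$
where
$$\Sigma_k:=\sum a_{ij}\langle p_{k+i,k+j},x^{k+1}-\bar x\rangle-\sum b_{ij}\langle q_{k+i,k+j},y^{k+1}-\bar y\rangle.$$
By the definitions and (2),
$$
\begin{aligned}
\langle p_{k+i,k+j},x^{k+1}-\bar x\rangle&=K_{k+1,k+j}-K(\bar x,y^{k+j})+B^x_{k+i,k+j}+O(\ell\delta_k),\\
-\langle q_{k+i,k+j},y^{k+1}-\bar y\rangle&=K(x^{k+i},\bar y)-K_{k+i,k+1}+B^y_{k+i,k+j}+O(\ell\delta_k).
\end{aligned}
$$
Shifting indices, we obtain
$$
\Sigma_k\simeq K(x^{k+1},\bar y)-K(\bar x,y^{k+1})+\mathcal B_k+\sum a_{ij}K_{k+1,k+j}-\sum b_{ij}K_{k+i,k+1}.
$$

It remains to remove the last two sums. Put $g_k:=K_{k+1,k}-K_{kk}$. For $-M\le l\le0$, the increment $K_{k+l+1,k+j}-K_{k+l,k+j}$ differs from $g_{k+l}$ by at most
$$\ell\|x^{k+l+1}-x^{k+l}\|\,\|y^{k+j}-y^{k+l}\|=O(\ell\delta_k).$$
The increment is therefore $\simeq g_k$. Adding such increments to $K_{k+j,k+j}\simeq K_{kk}$, or subtracting them, shows that $K_{k+i,k+j}\simeq K_{kk}+(i-j)g_k$. The difference of the two sums is thus $\simeq(2-j_a-i_b)g_k=0$. This proves (6), and summation gives (7). ∎

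### 4.2 Convergence of iterates and gaps

**Theorem 1 (Convergence).** *There is $\ell_0>0$ with the following property. Let $\max\{\tau,\sigma\}L\le\ell_0$, and suppose that either*

*(a) all lag sums are non-negative; or*

*(b) $K(x,y)=E_1(x)+\langle Ax,y\rangle-E_2(y)$ with $A$ linear.*

*Then the iterates of (4) converge weakly to a saddle point, and $\mathcal G_\Omega(\tilde u^N)\le O(1/N)$ for every bounded $\Omega$.*

*Proof.* In case (a), $\mathcal B_k\ge0$. In case (b), $B^x_{ij}$ depends only on $i$, and $B^y_{ij}$ only on $j$. One more shift in Lemma 2 then replaces $\mathcal B_k$ by $B^x_{kk}+B^y_{kk}\ge0$.

Let $\bar u=\hat u$ be a saddle point, so that $\mathcal G(\cdot,\hat u)\ge0$. Applying (7) at all times up to $N$ gives $Z_N\le2Z_0+4C\ell Z_N$. For small $\ell_0$, therefore, $Z_N\le4Z_0$. Hence the iterates are bounded and $\sum_k\delta_k<\infty$. The right-hand side of (7) is now bounded uniformly in $N$ and $\bar u\in\Omega$, and Jensen's inequality gives the gap estimate.

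Since $\delta_k\to0$, (4) and (5) imply $\operatorname{dist}(0,H(u^{k+1}))\to0$. By maximal monotonicity, every weak cluster point is a saddle point.

To prove that there is only one, take again $\bar u=\hat u$. By (6), the bounded sequence $\Phi_k$ converges, while $\mathcal G(u^k,\hat u)\to0$ and $\mathcal B_k\to0$. Since $\delta_k\to0$, replacing all indices by $k$ changes $\mathcal B_k$ and $\Psi_k$ by $o(1)$. In particular, $B^x_{kk}\to0$ and $B^y_{kk}\to0$. Moreover,
$$\mathcal G(u^k,\hat u)\ge\bar K(x^k,\hat y)-\bar K(\hat x,y^k),\qquad \bar K(x^k,\hat y)\ge0\ge\bar K(\hat x,y^k),$$
so these two values of $\bar K$ also tend to zero. Thus $\frac12\|u^k-\hat u\|^2+\omega B_K(u^k,\hat u)$ converges, for a number $\omega=O(1)$ determined by the weights.

Let $\hat u$ and $\hat u'$ be weak cluster points. Subtracting the two convergent sequences shows that $\langle u^k,\hat u-\hat u'+\omega[\nabla K(\hat u)-\nabla K(\hat u')]\rangle$ converges. Comparing its limits along the two subsequences gives $\|\hat u-\hat u'\|^2\le|\omega|\ell\|\hat u-\hat u'\|^2$. For small $\ell_0$, this forces $\hat u=\hat u'$. ∎

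**Remark 1.** Case (b) includes all quadratic $K$. No analysis of linear iterations can therefore detect the sign condition.

## 5 Divergence

Suppose now that $\nu:=\sum_m\max\{-\beta_m,0\}>0$. For the method (1), this is the $\nu$ of Section 1.2. Given $\lambda\ge1$, put
$$
\Lambda:=\frac{1+\nu}{\nu}\lambda,\qquad
\lambda_m:=\begin{cases}\lambda,&\beta_m\ge0,\\ \Lambda,&\beta_m<0.\end{cases}
$$
The positive lag sums $\beta_m$ add up to $1+\nu$, so
$$
\sum_m\beta_m\lambda_m=0,\qquad\text{although }\lambda_m\ge\lambda\text{ for all }m. \tag{8}
$$
We will give $q_{ij}$ a component of strength $\lambda_{i-j}$ pointing towards the origin. This makes an outward-moving orbit compatible with a saddle point at the origin. By (8), the method does not feel this force to leading order.

> **Conventions for the construction.** We take $X=Y=L^2(\mathbb R)$. The parameters are $\lambda\ge1$, $\varepsilon\in(0,\frac14]$, $\eta\in(0,1]$, and a starting time $T$. Constants in $O(\cdot)$ do not depend on them, or on $\tau,\sigma,L$. We choose $T$ last: all estimates are asserted for $T$ large, depending on everything else. The symbol $o(\cdot)$ refers to $T\to\infty$, uniformly in the iteration indices.

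### 5.1 The orbit

Fix an even $\varphi\in C_c^\infty(\mathbb R)$ that is non-increasing on $[0,\infty)$, scaled and dilated so that $\|\varphi\|=\|\varphi'\|=1$. Let
$$\rho(w):=\langle\varphi,\varphi(\cdot-w)\rangle,\qquad \psi:=-\rho'.$$
Then $\rho$ is even, $\rho(0)=1$, and $\rho''(0)=-1$. On any fixed bounded set, $1-\rho(w)\ge cw^2$. Since $\varphi$ is a positive mixture of indicators of centred intervals, $\rho$ is non-increasing on $[0,\infty)$. Hence $w\psi(w)\ge0$.

For $t>0$, define
$$
s(t):=2\sqrt{\varepsilon t},\qquad\theta(t):=\sqrt{\varepsilon/t},\qquad R(t):=t^\varepsilon,\qquad W:=R^2\theta^2,
$$
$$
\gamma_l(t):=(-1)^l\varphi^{(l)}(\cdot-s(t)),\qquad z(t):=R(t)\gamma_0(t).
$$
Thus $z$ is a bump that travels ever more slowly and grows as it goes. Omitted arguments are always $t$. We have
$$\langle\gamma_l(t),\gamma_0(t')\rangle=\rho^{(l)}(s(t)-s(t')).$$
Also $\dot\gamma_l=\theta\gamma_{l+1}$, $\dot R=\theta^2R$, and $\dot\theta=-\theta/(2t)$. For $t\ge T-O(1)$ we have $1/t=o(\theta)$, and hence
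$$
\dot z=R(\theta\gamma_1+\theta^2\gamma_0),\qquad
\ddot z=R\Bigl(\theta^2\gamma_2-\frac\theta{2t}\gamma_1\Bigr)+O(R\theta^3),\qquad z^{(3)}=O(R\theta^3). \tag{9}
$$

Introduce the constants
$$
\chi:=i_a-j_b,\qquad S:=j_a+\tfrac{3+\chi}2,\qquad h_1:=S-j_a+\tfrac12=2+\tfrac\chi2,\qquad h_2:=\tfrac12-S-i_b.
$$
Let $\mathcal P$ be the set of pairs $P=(i,j)$ of non-negative integers with $|i-j|\le M+1$. To $P$ we attach the times
$$r:=T+i+S,\qquad t:=T+j,$$
and to $P'=(i',j')$ the corresponding times $r'$ and $t'$. We *prescribe* the gradients
$$
\begin{aligned}
p_P&:=z(t+S-j_a)-z(t+S-j_a+1)+(i-j-i_a+j_a)\frac{\dot z(t)}{2t},\\
q_P&:=z(r-S-i_b+1)-z(r-S-i_b)+(i-j-i_b+j_b)\frac{\dot z(t)}{2t}-\lambda_{i-j}\theta(t)^2z(t).
\end{aligned}\tag{10}
$$
Taylor expansion gives the rough estimates
$$
p_P=-\dot z(t)-h_1\ddot z(t)+o(R\theta^2),\qquad q_P=\dot z(r)+O(\Lambda R\theta^2). \tag{11}
$$
For a finer estimate, put $\theta^x_P:=\theta(r+\frac12-i_a)$ and $\theta^y_P:=\theta(t+\frac12-j_b)$. For bounded $h$, we have $\theta(t+h)=\theta(t)(1-\frac h{2t})+o(\theta^3)$. Expanding $p_P$ at $t$ and $q_P$ at $r$ by (9), we get
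$$
\begin{aligned}
p_P&=-\theta_P^xR(t)\gamma_1(t)-\bigl[R\theta^2(\gamma_0+h_1\gamma_2)\bigr](r)+O(R\theta^3),\\
q_P&=\theta_P^yR(r)\gamma_1(r)+\bigl[R\theta^2((1-\lambda_{i-j})\gamma_0+h_2\gamma_2)\bigr](t)+O(R\theta^3).
\end{aligned}\tag{12}
$$
Here we also used that moving $R\theta^2\gamma_l$ between the times $r$ and $t$ costs $O(R\theta^3)$. The term containing $\lambda_{i-j}$ was not moved.

**Lemma 3.** *There are sequences $x^k,y^k$ such that, for all $k\ge0$ and with negative indices read as zero,*
$$
x^{k+1}=x^k-\sum a_{ij}p_{k+i,k+j},\qquad y^{k+1}=y^k+\sum b_{ij}q_{k+i,k+j}. \tag{13}
$$
*For $P=(i,j)\in\mathcal P$, they satisfy*
$$
e_P:=x^i-z(r)=O(R\theta^2),\qquad f_P:=y^j-z(t)=O(\Lambda R\theta^2). \tag{14}
$$
*Moreover, $x^i,y^j,p_P,q_P$ are supported within a fixed distance $w_0$ of $s(t)$.*

*Proof.* Suppose that $\sum w_{ij}=0$. Then for any function $g$ we can write $\sum w_{ij}g(T+k+j)=g^{k+1}-g^k$, where $g^k$ is a linear combination of $g(T+k-M),\dots,g(T+k)$ with coefficients $O(\max|w_{ij}|)$. This applies to the terms of (10) containing $\dot z/(2t)$, by the definition of $i_a,j_a,i_b,j_b$. It applies to the last term of $q_P$ by (8). The remaining terms of (10) are already differences.

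For $k\ge M$, (13) is therefore solved by sequences of the form
$$
\begin{aligned}
x^k&=\sum a_{ij}z(T+k+S+j-j_a)+o(R\theta^2),\\
y^k&=\sum b_{ij}z(T+k+i-i_b)+O(\Lambda R\theta^2).
\end{aligned}
$$
The first-order Taylor terms of both sums vanish, which gives (14).

For $k<M$, define $x^k$ and $y^k$ by running (13) backwards. By (11), these $M$ steps preserve (14). All the vectors involved are linear combinations of $\gamma_0$ and $\gamma_1$ at times $t+O(1)$, which gives the claim on supports. ∎

It remains to prescribe the function values. Let
$$
I(r,t):=R(r)R(t)\psi(s(r)-s(t))=\langle R(t)\gamma_1(t),z(r)\rangle=-\langle R(r)\gamma_1(r),z(t)\rangle .
$$
For $P=(i,j)$, we set $(x_P,y_P):=(x^i,y^j)$ and
$$
\begin{aligned}
K_P^0&:=-\tfrac12(\theta^x_P+\theta^y_P)I(r,t)+\tfrac\chi4\bigl(W(r)+W(t)\bigr),\\
K_P&:=K^0_P+\langle p_P,e_P\rangle+\langle q_P,f_P\rangle .
\end{aligned}
$$
We add one more index $\star$, for the saddle point. Its point, gradient, and value are all zero.

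### 5.2 The bilinear part

In the scaled variables, Lemma 1 requires $\|A\|\le\sqrt{\tau\sigma}L/2$ and $\Gamma+\Pi\le0$, where
$$
\Pi(P,P'):=\frac{\|\check p_P-\check p_{P'}\|^2}{\tau L}+\frac{\|\check q_P-\check q_{P'}\|^2}{\sigma L}.
$$
Call distinct $P,P'\in\mathcal P$ *overlapping* if $|s(t)-s(t')|\le2w_0$. For such a pair, put
$$n:=|i-i'|+|j-j'|\ge1,\qquad U:=R^2\theta^4=\varepsilon W/t.$$
Then $n=O(1/\theta)$ and $t'/t=1+o(1)$. Between the four times involved, $\theta$ varies by a factor $1+o(1)$, and $R$ by a factor $1+O(n\theta^2)$.

**Lemma 4.** *There is a linear $A$ with $\|A\|=o(1)$ such that $\Pi(P,P')\le\frac12(W(t)+W(t'))$ for all pairs, with $W$ read as zero at $\star$. For overlapping pairs, also*
$$\Pi(P,P')\le\bigl[n^2+O(\Lambda^2/(\sigma L))\bigr]U.$$

*Proof.* Take
$$
(Ag)(\xi):=\frac{2\varepsilon}{\max\{\xi,s(T)\}}\cdot\frac{g(\xi-\eta)-g(\xi+\eta)}{2\eta}.
$$
Then $\|A\|\le\theta(T)/\eta=o(1)$. Within a bounded distance of $s(t)$, the first factor is $(1+o(1))\theta(t)$. The difference quotient is skew-adjoint. Hence, for $l=0,1$, both $A\gamma_l$ and $-A^*\gamma_l$ equal $\theta\gamma_{l+1}+O(\eta\theta)$.

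By (9), the curves $z_1:=\dot z+A^*z$ and $z_2:=\dot z-Az$ are thus $O(\eta R\theta)$, and their derivatives are $O(\eta R\theta^2)$. By (11), (14), and $\|A\|=o(1)$,
$$
\check p_P=-z_1(t)-h_1\ddot z(t)+o(R\theta^2),\qquad\check q_P=z_2(r)+O(\Lambda R\theta^2).
$$
Both are $O(\eta R\theta)$. For overlapping pairs, using also $z^{(3)}=o(R\theta^2)$,
$$\check p_P-\check p_{P'}=O(\eta n)R\theta^2,\qquad \check q_P-\check q_{P'}=O(\eta n+\Lambda)R\theta^2.$$
The claims follow on taking $\eta^2=c\min\{1,\tau L,\sigma L\}$ with $c$ small. ∎

### 5.3 Verification of the interpolation condition

**Lemma 5.** *For a sufficiently large constant $\lambda$, and for $\varepsilon=c\nu^2\min\{1,\sigma L\}$ with $c$ sufficiently small, we have $\Gamma+\Pi\le0$ for all pairs in $\mathcal P\cup\{\star\}$.*

*Proof.* The case $P=P'$ is trivial. Put
$$Q(P,P'):=(\theta^y_{P'}-\theta^x_P)I(r',t),$$
and note that $Q(P,P)=O(W/t)$.

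*Step 1: non-overlapping pairs, including those with $\star$.* The supports are disjoint, so
$$\Gamma(P,P')=[K_P-\langle p_P,x_P\rangle]+[\langle q_{P'},y_{P'}\rangle-K_{P'}].$$
From (12), (14), $\langle\gamma_2,\gamma_0\rangle=-1$, and $Q(P,P)=o(W)$, we get
$$
\begin{aligned}
K_P-\langle p_P,x_P\rangle&=(1-h_1+\tfrac\chi2+o(1))W=(-1+o(1))W,\\
\langle q_P,y_P\rangle-K_P&=(1-\lambda_{i-j}-h_2-\tfrac\chi2+o(1))W\le-W,
\end{aligned}\tag{15}
$$
the last inequality for large $\lambda$. The first bound of Lemma 4 now gives $\Gamma+\Pi\le0$.

*Step 2: decomposition for overlapping pairs.* By the definition of $K_P$,
$$
\begin{aligned}
\Gamma(P,P')={}&K^0_P-K^0_{P'}+\langle p_P,z(r')-z(r)\rangle+\langle q_{P'},z(t')-z(t)\rangle\\
&+\langle p_P-p_{P'},e_{P'}\rangle+\langle q_P-q_{P'},f_P\rangle .
\end{aligned}
$$
By (11), $p_P-p_{P'}=O(n)R\theta^2$ and $q_P-q_{P'}=O(n+\Lambda)R\theta^2$. By (14), the second line is therefore $O(\Lambda^2n)U$.

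We insert (12) into the first line. The increments of $z$ are $O(nR\theta)$, so the remainders contribute $O(n)U$. The terms containing $\gamma_1$, together with $K_P^0-K^0_{P'}$, contribute exactly
$$
\begin{aligned}
\Gamma_1:={}&Q(P,P')-\tfrac12Q(P,P)-\tfrac12Q(P',P')\\
&+\tfrac\chi4\bigl[W(r)+W(t)-W(r')-W(t')\bigr].
\end{aligned}
$$

For the bracketed terms of (12), let $l\in\{0,2\}$ and $w:=s(t')-s(t)$, so that $|w|=(1+o(1))\theta|j-j'|$. Then
$$
\langle\gamma_l(t'),z(t')-z(t)\rangle=R\,[\rho^{(l)}(0)-\rho^{(l)}(w)]+O(nR\theta^2).
$$
The square bracket is $O(n^2\theta^2)$, since $\rho^{(l)}$ is even. For $l=0$, it is also at least $c\theta^2(j-j')^2$. In the same way, $\langle\gamma_l(r),z(r')-z(r)\rangle=O(n^2R\theta^2)$. Since $\lambda\le\lambda_{i'-j'}\le\Lambda$, the bracketed terms of (12) contribute at most
$$[O(n^2)+O(\Lambda n)-c\lambda(j-j')^2]U.$$

Let $\Theta:=\Lambda^2/\min\{1,\sigma L\}\ge1$. Collecting terms and using Lemma 4,
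$$
\Gamma+\Pi\le\Gamma_1+\bigl[C_0n^2+C_0\Theta n-c_0\lambda(j-j')^2\bigr]U, \tag{16}
$$
where $c_0,C_0>0$ do not depend on $\lambda$ or $\varepsilon$. We now fix $\lambda$ so that (15) holds and $c_0\lambda\ge9(C_0+1)$.

*Step 3: overlapping pairs with large $n$.* Once $n$ exceeds a constant, $|j-j'|\ge n/3$, and the numbers $t'-r+\chi$ and $r'-t$ have the same sign. The first of these is the difference of the arguments of $\theta^y_{P'}$ and $\theta^x_P$. Since $\theta$ decreases and $w\psi(w)\ge0$, it follows that $Q(P,P')\le0$.

The other terms of $\Gamma_1$ are $O(nW/t)=O(n/\varepsilon)U$. Thus (16) is at most $[-n^2+O(\Theta+1/\varepsilon)n]U$. This is negative for $n>n_0$, where $n_0$ does not depend on $T$.

*Step 4: overlapping pairs with $n\le n_0$.* Since $\psi(0)=0$ and $\psi'(0)=1$,
$$
Q(P,P')=-\frac W{2t}\bigl[(t'-r+\chi)(r'-t)+o(1)\bigr],
$$
and likewise for $Q(P,P)$ and $Q(P',P')$. With $\Delta_1:=r'-r$ and $\Delta_2:=t'-t$, we have the identity
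$$
\begin{aligned}
&(t'-r+\chi)(r'-t)-\tfrac12(t-r+\chi)(r-t)-\tfrac12(t'-r'+\chi)(r'-t')\\
&\qquad=\tfrac12(\Delta_1^2+\Delta_2^2)+\tfrac\chi2(\Delta_1+\Delta_2).
\end{aligned}
$$
As $\dot W=-W/t+2U$, the last term of $\Gamma_1$ equals $\frac{\chi W}{4t}(\Delta_1+\Delta_2)+O(n)U$. The terms in $\chi$ cancel, leaving
$$
\Gamma_1=-\frac W{4t}(\Delta_1^2+\Delta_2^2)+O(n)U\le\Bigl[-\frac{n^2}{8\varepsilon}+O(n)\Bigr]U .
$$
Hence (16) is at most $[-1/(8\varepsilon)+O(\Theta)]n^2U$. Since $\lambda$ is now fixed, $\Lambda\le C/\nu$. The stated choice of $\varepsilon$ therefore makes this bound negative. ∎

### 5.4 Divergence of iterates and slow gaps

**Theorem 2 (Divergence).** *Suppose $\nu=\sum_m\max\{-\beta_m,0\}>0$. Let $\tau,\sigma,L>0$ be arbitrary, and put $\varepsilon:=c\nu^2\min\{1,\sigma L\}$. On $X=Y=L^2(\mathbb R)$ there exist a convex-concave $K$, with an $L$-Lipschitz gradient and a saddle point at $0$, and an initial point $u^0$, such that the iterates of (4) with $F=G_*=0$ satisfy:*

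*(i) $N^{-\varepsilon}\|u^N\|$ has a finite positive limit; and*

*(ii) $\liminf_{N\to\infty}N^{1-\varepsilon}\mathcal G_\Omega(\tilde u^N)>0$ for every ball $\Omega$ of positive radius centred at $0$.*

*The same holds with $\alpha_m$ and $\tau$ in place of $\beta_m$ and $\sigma$.*

*Proof.* Lemmas 1, 4, and 5 give a function $K$ interpolating our data. In particular, $K(0)=0$ and $\nabla K(0)=0$. The method is explicit, so by (13) it generates the sequence of Lemma 3 from $u^0$. Now (14) gives (i).

For (ii), we fix $T$ and let $o(1)$ refer to $N\to\infty$. Let $P=(N,N)$. Take $\bar u=(0,\zeta y^N)$ with $\zeta:=\varrho/\|y^N\|$, where the fixed $\varrho>0$ is small enough that $\bar u\in\Omega$. For large $N$, $\zeta\le1$. Using $K(0,\cdot)\le0\le K(\cdot,0)$ and convex-concavity,
$$
\mathcal G_\Omega(\tilde u^N)\ge\zeta K(\tilde x^N,y^N)\ge\zeta\bigl[K_P-\langle p_P,x_P\rangle+\langle p_P,\tilde x^N\rangle\bigr].
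$$
By (15), $K_P-\langle p_P,x_P\rangle\ge-2W\ge-2\varepsilon R^2/N$.

Only $O(1/\theta)$ of the products $\langle p_P,x^k\rangle$ with $k\le N$ can be non-zero. By (11) and (14), each of them equals $R^2\theta[\psi(s(T+N)-s(T+k))+o(1)]$. After division by $R^2$, their sum is a Riemann sum, which tends to $\int_0^\infty\psi=1$. Hence
$$\mathcal G_\Omega(\tilde u^N)\ge(1-2\varepsilon-o(1))\varrho R/N,$$
which proves (ii).

The construction of $K$ and of the solution to (13) did not use explicitness. We may therefore apply it to the weights $a'_{ij}:=b_{ji}$ and $b'_{ij}:=a_{ji}$, with $\tau$ and $\sigma$ exchanged. Exchanging $x$ and $y$ and changing the sign of $K$ then proves the last claim. ∎

Theorems 1 and 2 together give the criterion.

**Corollary 1 (Sign condition).** *For a method (4) satisfying (5), the following are equivalent.*

*(i) All lag sums $\alpha_m$ and $\beta_m$ are non-negative.*

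*(ii) For some $\ell_0>0$, the iterates converge weakly to a saddle point for every problem and initial point, whenever $\max\{\tau,\sigma\}L\le\ell_0$.*

*(iii) For some $\tau,\sigma,L>0$, the iterates are bounded for every problem with $F=G_*=0$ and every initial point.*

**Remark 2.** The first $N$ steps of the example involve $O(N)$ vectors. Restricting $K$ to their primal and dual spans does not change these steps. So if a lag sum is negative, even finite-dimensional problems admit no dimension-free bound on $\sup_N\|u^N-\hat u\|/\|u^0-\hat u\|$.

**Remark 3.** In the example, $\|\nabla K(u^N)\|=O(N^{\varepsilon-1/2})$. The residual thus tends to zero while the iterates escape.

## 6 Inertial terms

By Example 1 and Corollary 1, the admissible weights in (1) are exactly $\mu\in[1,2]$. We now show that for the other weights, the exponent in Theorem 2 has the right order.

> **Standing assumption.** In this section, the iterates come from (1) with $F=G_*=0$. We write $\nu=\operatorname{dist}(\mu,[1,2])$ and $d^k:=q_{k,k-1}-q_{kk}$.

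The next proof follows a pattern from the last-iterate analysis of optimistic gradient methods [8]: a corrected residual decreases along an auxiliary sequence. We also need to know by how much it decreases.

**Lemma 6.** *If $\ell\le\ell_0$ with $\ell_0$ small enough, then*
$$\sum_{k=1}^{N-1}k\|d^k\|^2\le C\sigma L\sum_{k=0}^{N-1}\|u^{k+1}-u^k\|^2.$$

*Proof.* Put
$$
\begin{gathered}
v^k:=(x^k,y^{k-1}),\qquad w^k:=(x^k,y^k-q_{k,k-1}),\qquad \zeta_k:=\|w^k-v^k\|,\\
g^k:=H(w^k),\qquad e^k:=p_{k+1,k}-p_{kk}.
\end{gathered}
$$
The method gives
$$
\begin{aligned}
w^{k+1}-w^k&=-H(v^{k+1})+(e^k,(1-\mu)d^k),\\
w^{k+1}-v^{k+1}&=(0,\ q_{k+1,k}-q_{k,k-1}+(1-\mu)d^k).
\end{aligned}\tag{17}
$$
By the second line, $\zeta_{k+1}\le\|g^{k+1}-g^k\|+\ell(\zeta_k+\zeta_{k+1})+C\|d^k\|$. For $\ell\le1/2$, therefore,
$$
\zeta_{k+1}^2\le12\|g^{k+1}-g^k\|^2+12\ell^2\zeta_k^2+C\|d^k\|^2. \tag{18}
$$
Let $m_k:=\langle g^{k+1}-g^k,w^{k+1}-w^k\rangle$. The first line of (17) and Young's inequality give
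$$
\begin{aligned}
m_k\le{}&\tfrac12\|g^k\|^2-\tfrac12\|g^{k+1}\|^2-\tfrac14\|g^{k+1}-g^k\|^2\\
&+C(\ell^2\zeta_{k+1}^2+\|e^k\|^2+\|d^k\|^2).
\end{aligned}\tag{19}
$$

For a lower bound, write $w^k=(x,y)$ and $w^{k+1}=(x',y')$. Then
$$
m_k=B_{K(\cdot,y')}(x,x')+B_{-K(x,\cdot)}(y',y)+B_{K(\cdot,y)}(x',x)+B_{-K(x',\cdot)}(y,y').
$$
We drop the last two terms and apply (2) to the first two. The first resulting gradient difference is within $2\ell\zeta_{k+1}$ of $e^k$, and the second is within $\sigma L(\zeta_k+\zeta_{k+1})$ of $d^k$, up to sign. Thus
$$
m_k\ge\frac{\|e^k\|^2}{4\ell}+\frac{\|d^k\|^2}{4\sigma L}-C\ell(\zeta_k^2+\zeta_{k+1}^2). \tag{20}
$$
Put $V_k:=\frac12\|g^k\|^2+\frac1{96}\zeta_k^2$. For small $\ell_0$, (18)–(20) yield
$$V_{k+1}+\frac{\|d^k\|^2}{8\sigma L}\le V_k.$$

By (1), $u^k-u^{k-1}=-H(v^k)+O(\ell\sqrt{\delta_{k-1}})$ for $k\ge1$. Hence $V_k\le C\delta_{k-1}$. The claim now follows from $\sum_{k=1}^{N-1}k(V_k-V_{k+1})\le\sum_{k=1}^{N-1}V_k$. ∎

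**Theorem 3 (Growth exponent).** *For every $\mu_0>0$ there are $c,C,\ell_0>0$ with the following property. Let $|\mu|\le\mu_0$, $\mu\notin[1,2]$, and $\max\{\tau,\sigma\}L\le\ell_0$. Then the iterates of (1) satisfy*
$$
c\,\nu^2\sigma L\ \le\ \sup\ \limsup_{N\to\infty}\frac{\log(1+\|u^N\|)}{\log N}\ \le\ C\nu^2\sigma L,
$$
*where the supremum is over all problems with $F=G_*=0$ and all initial points.*

*Proof.* The lower bound is Theorem 2. For the upper bound, we use Lemma 2 with $\bar u=\hat u$ a saddle point. By Example 1,
$$
\mathcal B_k\ge(\mu-1)B^y_{kk}+(2-\mu)B^y_{k,k-1}\ge-\nu\,|B^y_{kk}-B^y_{k,k-1}| .
$$
By the definitions and (2),
$$B^y_{kk}-B^y_{k,k-1}=\langle d^k,y^k-\hat y\rangle+O(\ell\delta_k).$$
Note that $d^0=0$. Arguing from (7) as in Theorem 1, and then using Cauchy–Schwarz and Lemma 6, we get
$$
Z_N\le4Z_0+8\nu\sum_{k=1}^{N-1}\|d^k\|\sqrt{Z_k}\le4Z_0+C\nu\Bigl(\sigma L\,Z_N\sum_{k=1}^{N-1}\frac{Z_k}k\Bigr)^{1/2}.
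$$
By Young's inequality, $Z_N\le8Z_0+\kappa\sum_{k=1}^{N-1}Z_k/k$ with $\kappa=C\nu^2\sigma L$. The discrete Grönwall inequality gives
$$Z_N\le8Z_0\prod_{k=1}^{N-1}(1+\kappa/k)\le8Z_0(\mathrm eN)^\kappa.$$
Since $\|u^N-\hat u\|^2\le Z_N$, this proves the claim. ∎

## 7 Further directions

**Finite dimensions.** The divergent orbit uses infinitely many dimensions. Remark 2 excludes dimension-free bounds, but we have not settled whether, for arbitrarily small steps, a single finite-dimensional orbit can be unbounded.

**Constants.** We have not optimised $\ell_0$; explicit step length rules for $\mu=1$ and $\mu=2$ are given in [10, 19]. We do not know the sharp constant in Theorem 3, or whether its upper bound holds with non-zero $F$ and $G_*$.

**Other methods.** The class (4) only extrapolates gradients. It does not contain methods that extrapolate the argument of $\nabla_yK$, as in [5], or that add momentum to the iterates, as in [17]. Our results make no claim about those methods, or about varying step lengths.
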